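# Nonlinear Moment Matching at Two Signal Generators with the Order of One

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a linear system, two-sided moment matching gives a model of order $\nu$ that is exact at $2\nu$ interpolation points, provided the matrix $\Upsilon\Pi$ is invertible. We show that this doubling extends to nonlinear steady-state responses. Consider a smooth, locally exponentially stable, single-input single-output system and two linear signal generators of order $\nu$ with simple, imaginary and disjoint spectra. Suppose that, for the linearized system, $\Upsilon\Pi$ is invertible and the two-sided model has no imaginary poles. Then this model is the linearization of an input-affine model of order $\nu$ that matches both nonlinear moments exactly near the origin. This order is minimal. The same holds for every division of the $2\nu$ points among generators of order at most $\nu$, applied one at a time. For two generators, under a further generic condition on the linearization, exactly one such model is in uniformly observable triangular form. It is obtained from the two moments in $\nu$ steps, without solving a partial differential equation.

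## 1 Introduction

A reduced-order model replaces a dynamical system with a smaller one that behaves in the same way for the inputs of interest [1]. In moment matching these inputs come from a signal generator, and the behaviour to be retained is the steady-state response, or *moment* [2,3]. One generator of order $\nu$ can be matched with $\nu$ states, for linear and nonlinear systems alike, and its moment can be estimated from input/output data [4].

For linear systems one can do twice as well. If a certain $\nu\times\nu$ matrix $\Upsilon\Pi$ is invertible, a unique model of order $\nu$ matches two sets of $\nu$ interpolation points [5]. Mao and Scarciotti [6] obtain this model from time-domain data and point to nonlinear systems as a possible extension. They measure the second set through a filter at the output. However, linear moments are values of the transfer function, so their model is also exact when the second set of frequencies is applied *at the input*.

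We ask whether this last property depends on linearity. Does the invertibility of $\Upsilon\Pi$ still allow $\nu$ states to reproduce the steady-state responses to two generators of order $\nu$, including all harmonics? Is the model still unique?

The closest results are the nonlinear two-sided models of Ionescu and Astolfi [7] and the nonlinear Loewner models of Simard and Astolfi [8]. In both, one generator drives the system and the other is driven by it. For a nonlinear system, the data attached to the second generator are not the steady-state response to a second family of inputs. The idea of spending the free function in the model on a second input generator goes back to [2], see also [3]. There it leads to a partial differential equation with a side constraint, for which we know of no general solvability result. Recent work treats polynomial approximations [9], quadratic manifolds [10], non-unique solutions of the invariance equation [11] and power series for multivariable systems [12]. To our knowledge, the only general way to match two input generators exactly has been to join them, which takes $2\nu$ states.

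We answer both questions near the equilibrium of a smooth, locally exponentially stable, single-input single-output system. The generators are linear, have simple, imaginary and disjoint spectra, and are applied one at a time.

- **Existence.** Take any minimal linear interpolant of order $r$ without imaginary poles. If each generator has order at most $r$ and the orders sum to at most $2r$, the interpolant is the linearization of an input-affine model that matches all the nonlinear moments exactly (Theorem 3). For the two-sided model this gives the minimal order $\nu$, whatever the nonlinearity (Corollary 4).
- **Uniqueness.** For two generators, if in addition $\nu-1$ determinants formed from the linearization are nonzero, there is exactly one matching model in the triangular form of Gauthier and Bornard [13] (Theorem 5).

The constructions use only the moments and do not need the equations of the system.

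Section 2 recalls nonlinear moments and the linear two-sided model. Section 3 proves existence, Section 3.1 proves uniqueness, and Section 3.2 considers estimated moments. Section 4 gives an example in closed form.

**Notation.** The spectrum of a matrix $A$ is $\sigma(A)$. The imaginary axis is $\mathbb C_0$ and the open left half-plane is $\mathbb C_{<0}$. Smooth means $C^\infty$. All functions, manifolds and identities are considered in a sufficiently small neighbourhood of the origin. For a generator $\dot\omega=S\omega$, we write $D\gamma=\frac{\partial\gamma}{\partial\omega}S\omega$ for the time derivative of a function $\gamma(\omega)$.

## 2 Preliminaries

### 2.1 Moments of Nonlinear Systems

Consider a smooth system with scalar input and output,
$$\dot x=\varphi(x,u),\qquad y=\eta(x),\tag{1}$$
where $x(t)\in\mathbb R^n$, $\varphi(0,0)=0$ and $\eta(0)=0$. Let $(A,B,C)$ be its linearization and $W(s)=C(sI-A)^{-1}B$. Consider also the signal generators
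$$\dot\omega_i=S_i\omega_i,\qquad u=L_i\omega_i,\qquad i=1,\dots,k,\tag{2}$$
with $\omega_i(t)\in\mathbb R^{\nu_i}$.

**Assumption 1.** We have $\sigma(A)\subset\mathbb C_{<0}$. The pairs $(S_i,L_i)$ are observable. The matrices $S_i$ have simple eigenvalues in $\mathbb C_0$ and pairwise disjoint spectra.

The *moment* of (1) at the $i$-th generator is $M_i=\eta\circ\pi_i$, where $D\pi_i=\varphi(\pi_i,L_i\omega_i)$ and $\pi_i(0)=0$, see [2]. The map $\pi_i$ exists, is unique and is smooth. Indeed, by the implicit function theorem in the space of bounded continuous functions on $\mathbb R$, the small bounded solution of (1) depends smoothly on the input. The input in turn depends linearly on $\omega_i(0)$.

A *model* of order $r$ is a smooth system
$$\dot\xi=f(\xi)+g(\xi)u,\qquad\psi=h(\xi),\qquad\xi(t)\in\mathbb R^r,\tag{3}$$
with $f(0)=0$ and $h(0)=0$, whose linearization $(F,G,H)$ satisfies $\sigma(F)\cap\mathbb C_0=\emptyset$. By the same argument it has a unique moment at each generator. It *matches* $M_i$ if there is a smooth map $p$ with $p(0)=0$ and
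$$Dp=f(p)+g(p)L_i\omega_i,\qquad h(p)=M_i.\tag{4}$$
If moreover $\sigma(F)\subset\mathbb C_{<0}$, then $y-\psi$ tends to zero exponentially for all small initial states of the system, the model and the generator.

The Jacobian $P_i$ of $p$ at the origin is the solution of $FP_i+GL_i=P_iS_i$. The linear part of $M_i$ equals $HP_i\omega_i$ if and only if $H(sI-F)^{-1}G=W(s)$ on $\sigma(S_i)$.

**Definition 1.** A *linear interpolant* is a controllable and observable triple $(F,G,H)$, with $\sigma(F)\cap\mathbb C_0=\emptyset$, whose transfer function equals $W$ on every $\sigma(S_i)$. We write this transfer function as $b/q$, where $q(s)=\det(sI-F)$.

Let $(S,L)$ be one of the generators and let $N$ be its order. A linear form $z(\omega)$ is *cyclic* if $z,Dz,\dots,D^{N-1}z$ is a basis of the linear forms. The form $L\omega$ is cyclic. If a polynomial $c$ has no root in $\sigma(S)$, then $c(D)$ and its inverse preserve cyclicity. For a linear interpolant of order $r$ in controller canonical form,
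$$P\omega=(z,Dz,\dots,D^{r-1}z)^\top,\qquad z=q(D)^{-1}L\omega.\tag{5}$$
This $z$ is cyclic, so $P$ is injective when $N\le r$.

### 2.2 Two-Sided Moment Matching

Let $(S,L)$ and $(Q^\top,R^\top)$ be two generators of order $\nu$ that satisfy Assumption 1. Define $\Pi$ and $\Upsilon$ by
$$A\Pi+BL=\Pi S,\qquad Q\Upsilon=\Upsilon A+RC.$$
The *two-sided model* of [5,6] is
$$F=S-GL,\qquad G=(\Upsilon\Pi)^{-1}\Upsilon B,\qquad H=C\Pi.\tag{6}$$

**Assumption 2.** The matrix $\Upsilon\Pi$ is invertible, and the matrix $F$ in (6) has no eigenvalue in $\mathbb C_0$.

Under this assumption (6) is a linear interpolant. The identities
$$F+GL=S,\qquad Q(\Upsilon\Pi)=(\Upsilon\Pi)F+RH$$
show that its moments are $C\Pi$ and $\Upsilon B$. They also show that an uncontrollable eigenvalue of $F$ would lie in $\sigma(S)$ and an unobservable one in $\sigma(Q)$. Both are excluded.

Two strictly proper rational functions of degree at most $\nu$ that agree at $2\nu$ points are equal. Hence any linear system of order at most $\nu$ that interpolates $W$ on $\sigma(S)\cup\sigma(Q)$ has order $\nu$ and is similar to (6).

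## 3 Nonlinear Moment Matching at Several Signal Generators

We start from a linear interpolant and correct it for one generator at a time. Each correction vanishes on the steady states that have already been matched. The first lemma shows that enough such corrections exist at the level of quadratic terms. The second shows that this suffices for exact matching.

**Lemma 1.** Let $z'$ and $z''$ be cyclic linear forms for a generator of order $N$. Let $\alpha,\beta\ge1$ be integers with $\alpha+\beta\ge N+1$. Then the forms
$$D^t\big(D^jz'\cdot D^lz''\big),\qquad 0\le t<N,\quad 0\le j<\alpha,\quad 0\le l<\beta,$$
span all quadratic forms in $\omega$.

*Proof.* Let $\chi$ be the characteristic polynomial of the generator and put $v=s_1+s_2$. The linear map $s_1^js_2^l\mapsto D^jz'\cdot D^lz''$ sends $\mathbb R[s_1,s_2]$ onto the quadratic forms. It vanishes on the ideal $(\chi(s_1),\chi(s_2))$ and turns multiplication by $v$ into $D$.

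Choose monomials $\theta_0,\dots,\theta_{N-1}$ with $\deg\theta_m=m$, each dividing the next and all dividing $s_1^{\alpha-1}s_2^{\beta-1}$. It suffices to show that the $N^2$ polynomials $v^t\theta_m$, with $0\le t,m<N$, span modulo $(\chi(s_1),\chi(s_2))$. Since $\chi(s)-s^N$ has degree less than $N$, induction on the degree reduces this to spanning modulo $(s_1^N,s_2^N)$. That quotient has dimension $N^2$, so we only need linear independence in each degree.

Take a nontrivial combination of the $v^t\theta_m$ of a given degree. It is a nonzero polynomial, because its terms contain different powers of the factor $v$. If the degree is less than $N$, it is not in $(s_1^N,s_2^N)$.

Suppose the degree is $N-1+c$ with $1\le c\le N-1$. Every term then has $t\ge c$ and $m\ge c$. The combination is therefore $\theta_c\rho$, where $\rho\ne0$ is homogeneous of degree $N-1$ and divisible by $v^c$. Write $\theta_c=s_1^js_2^l$. If $\theta_c\rho\in(s_1^N,s_2^N)$, each monomial of $\rho$ has $s_1$-exponent at least $N-j$ or $s_2$-exponent at least $N-l$. There are at most $j+l=c$ such monomials.

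Thus $\rho(s,1)$ has at most $c$ terms and a zero of multiplicity at least $c$ at $s=-1$. Applying $(s\,d/ds)^t$ for $t<c$ and evaluating at $-1$ gives a Vandermonde system for its coefficients. Hence $\rho=0$, a contradiction. ∎

**Lemma 2.** Consider a generator $(S,L)$ and a model (3) with $h(\xi)=H\xi$ and $(F,H)$ observable. Suppose the solution $P$ of $FP+GL=PS$ is injective. Let $M$ be smooth with $M(\omega)=HP\omega+O(\|\omega\|^2)$.

Let $\phi_a(\xi,u)$ be finitely many smooth functions that vanish at the origin together with their differentials, and let $\bar\phi_a$ be their quadratic parts. Suppose the forms $D^t\bar\phi_a(P\omega,L\omega)$, $0\le t<r$, span all quadratic forms in $\omega$. Then there are smooth vector fields $w_a$ such that
$$\dot\xi=f(\xi)+g(\xi)u+\sum_a\phi_a(\xi,u)\,w_a(\xi),\qquad\psi=H\xi,\tag{7}$$
has moment $M$ at $(S,L)$.

*Proof.* We work in the space of pairs $(\omega,\xi)$ and write $\phi_a$ for $\phi_a(\xi,L\omega)$. Let $X$ be the derivative along $\dot\omega=S\omega$, $\dot\xi=f(\xi)+g(\xi)L\omega$. Put $e=H\xi-M(\omega)$.

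*Step 1: a differential equation for $e$.* The linear part of $X^te$ is $HF^t(\xi-P\omega)$. By observability, the equations $e=Xe=\dots=X^{r-1}e=0$ have independent differentials and define a graph $Z$ over $\omega$, tangent to $\xi=P\omega$.

Let $\mathfrak m$ be the ideal of smooth functions on $Z$ that vanish at the origin. By Hadamard's lemma, $\mathfrak m^j$ is finitely generated and consists of the functions that are $O(\|\omega\|^j)$. In particular $X^re|_Z\in\mathfrak m^2$.

The subspace $\xi=P\omega$ is invariant under the linear part of $X$. Therefore $X^t\phi_a|_Z$ lies in $\mathfrak m^2$ and has quadratic part $D^t\bar\phi_a(P\omega,L\omega)$. By hypothesis these functions, for $t<r$, generate $\mathfrak m^2$ modulo $\mathfrak m^3$. By Nakayama's lemma they generate $\mathfrak m^2$.

A function that vanishes on $Z$ lies in the ideal generated by $e,\dots,X^{r-1}e$. It follows that $X^re$ is a combination, with smooth coefficients, of the functions $X^te$ and $X^t\phi_a$ with $t<r$. We move the coefficients inside the derivatives by repeated use of $c\,X\gamma=X(c\gamma)-(Xc)\gamma$, as in the classical passage from a time-varying differential equation to observer form. This gives
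$$X^re=\sum_{t=0}^{r-1}X^t\kappa_t,\qquad\kappa_t=c_te+\sum_ac_{t,a}\phi_a,\tag{8}$$
with smooth $c_t$ and $c_{t,a}$.

*Step 2: the invariant manifold.* Define $e_1=e$ and $e_{j+1}=Xe_j-\kappa_{r-j}$ for $j=1,\dots,r$. By (8), $e_{r+1}=0$. The linear part of $e_j$ is $H\gamma_j(F)(\xi-P\omega)$, where $\gamma_j$ is a monic polynomial of degree $j-1$. Hence, for $E=(e_1,\dots,e_r)^\top$, the matrix $\partial E/\partial\xi$ is invertible. The set $\{E=0\}$ is a graph $\xi=p(\omega)$, and $p$ has Jacobian $P$ at the origin.

On this graph $Hp=M$ and
$$Xe_j=e_{j+1}+\kappa_{r-j}=\sum_ac_{r-j,a}\phi_a.$$
On the other hand, differentiating $E(\omega,p(\omega))=0$ shows that on the graph
$$XE=\frac{\partial E}{\partial\xi}\big(f(p)+g(p)L\omega-Dp\big).$$
Comparing the two expressions gives
$$Dp=f(p)+g(p)L\omega+\sum_a\phi_a(p,L\omega)\,\tilde w_a(\omega)$$
with smooth $\tilde w_a$. Since $P$ is injective, $p$ has a smooth left inverse $\varrho$. With $w_a=\tilde w_a\circ\varrho$, this is the invariance equation of (7). ∎

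We can now prove the main result.

**Theorem 3.** Suppose Assumption 1 holds. Let $(F,G,H)$ be a linear interpolant whose order $r$ satisfies
$$\max_i\nu_i\le r,\qquad\sum_i\nu_i\le2r.\tag{9}$$
Then there is a model (3) of order $r$, with linearization $(F,G,H)$ and output $\psi=H\xi$, that matches all of $M_1,\dots,M_k$. If the moments are analytic, the model can be chosen analytic.

*Proof.* We use only that each $M_i$ is smooth, vanishes at the origin and has linear part $HP_i\omega_i$.

If $k\ge4$, the two smallest orders sum to at most $r$. Replace these two generators by their direct sum, with the inputs added and the functions $M_i$ added. A model that matches the sum matches each summand, as is seen by setting the other state to zero. We may therefore assume $k\le3$.

Put the interpolant in controller canonical form. By (5), for each polynomial $c$ of degree at most $r$ there is a linear form $[c]$ in $(\xi,u)$ such that, for every generator,
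$$[c](P\omega,L\omega)=c(D)z.\tag{10}$$
It is defined by $[s^j]=\xi_{j+1}$ for $j<r$ and $[q]=u$. It does not involve $u$ if $\deg c<r$.

Start with the linear model and treat the generators in turn. Let $N$ be the order of the current one. At most two generators have been matched before it. Mark their data with one and two primes, so that their orders satisfy $\nu'\ge\nu''$, and let $\chi',\chi''$ be their characteristic polynomials. A missing generator counts as one of order $0$ with characteristic polynomial $1$. By (9), the integers
$$\alpha=r+1-\nu',\qquad\beta=r-\nu''$$
satisfy $\alpha,\beta\ge1$ and $\alpha+\beta\ge N+1$.

Let $p'$ and $p''$ solve (4) for the earlier generators. They have injective Jacobians and hence smooth left inverses $\varrho'$ and $\varrho''$. For $0\le j<\alpha$ and $0\le l<\beta$ define
$$\begin{aligned}\lambda_j(\xi,u)&=[s^j\chi'](\xi,u)-[s^j\chi']\big(p'(\varrho'(\xi)),L'\varrho'(\xi)\big),\\ \mu_l(\xi)&=[s^l\chi''](\xi)-[s^l\chi'']\big(p''(\varrho''(\xi))\big).\end{aligned}$$
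The function $\lambda_j$ vanishes at every point $(p'(\omega'),L'\omega')$, and $\mu_l$ vanishes at every point $p''(\omega'')$. By (10) and the Cayley–Hamilton theorem, the subtracted terms are $O(\|\xi\|^2)$.

Take the products $\lambda_j\mu_l$ as the functions $\phi_a$. For the current generator, their quadratic parts evaluated at $(P\omega,L\omega)$ are
$$D^j\chi'(D)z\cdot D^l\chi''(D)z.$$
The forms $\chi'(D)z$ and $\chi''(D)z$ are cyclic because the spectra are disjoint. Since $N\le r$, Lemma 1 gives the spanning hypothesis of Lemma 2. We obtain a system (7) that matches the current moment.

The added terms are affine in $u$ and do not change the linearization. They vanish on both earlier steady states, so $p'$ and $p''$ still solve (4). This completes the induction. Every step is also valid for analytic functions. ∎

**Corollary 4.** Suppose Assumptions 1 and 2 hold and the spectra of the generators (2) partition $\sigma(S)\cup\sigma(Q)$. Put $\bar\nu=\max_i\nu_i$, and let $r_*$ be the least order of a model (3) that matches all the moments.

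1. If $\bar\nu\le\nu$, then $r_*=\nu$. This applies in particular to the two generators $(S,L)$ and $(Q^\top,R^\top)$.
2. If $\bar\nu>\nu$, then $r_*\le\bar\nu$. Equality holds unless finitely many Taylor coefficients of the nonlinear part of one moment lie in a proper algebraic set.

If (6) is asymptotically stable, the model of order $\max(\nu,\bar\nu)$ can be chosen locally exponentially stable.

*Proof.* Section 2.2 gives $r_*\ge\nu$. Theorem 3 applied to (6) then proves part 1.

Let $r=\bar\nu>\nu$. Let $b/q$ be the transfer function of (6), and let $\chi$ be the monic polynomial whose roots are the $2\nu$ interpolation points. Solve $b_1q-bq_1=\chi$ with $\deg q_1<\nu$, so that $\deg b_1=\nu$. Put
$$\tilde b=(s+1)^{r-\nu}b+\varepsilon b_1,\qquad\tilde q=(s+1)^{r-\nu}q+\varepsilon q_1.$$
For small $\varepsilon\ne0$, the polynomial $\tilde q$ has no imaginary root, and it is Hurwitz if $q$ is. The identity $\tilde bq-b\tilde q=\varepsilon\chi$ shows that $\tilde b$ and $\tilde q$ are coprime and that $\tilde b/\tilde q$ interpolates $W$. Theorem 3 applies to a minimal realization of this strictly proper function.

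The lower bound in part 2 is a parameter count. A moment in $\bar\nu$ variables has $\binom{\bar\nu+d}{d}-\bar\nu-1$ Taylor coefficients of degrees $2,\dots,d$. For a model of order $r<\bar\nu$ they are rational functions of at most $(2r+1)\binom{r+d}{d}$ Taylor coefficients of $f,g,h$. For large $d$ the second number is smaller, so the coefficients satisfy a nontrivial polynomial equation. ∎

**Remark 1.** Take $r\ge2$ harmonic oscillators as generators, and suppose a linear interpolant of order $r$ exists. Theorem 3 gives a model with one state per frequency that reproduces the nonlinear frequency response function [14] at these frequencies, for all small amplitudes.

**Remark 2.** It matters that the generators are applied one at a time. The sum of the two inputs in part 1 comes from a single generator of order $2\nu$, to which part 2 applies. For linear systems, superposition hides this distinction.

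### 3.1 Uniqueness in Triangular Form

From now on $k=2$, $(S_1,L_1)=(S,L)$ and $(S_2,L_2)=(Q^\top,R^\top)$, and $(F,G,H)$ is the two-sided model (6). We look for models of the form
$$\begin{aligned}\dot\xi_j&=\xi_{j+1}+g_j(\xi_1,\dots,\xi_j)\,u,\qquad j=1,\dots,\nu-1,\\ \dot\xi_\nu&=f_\nu(\xi)+g_\nu(\xi)\,u,\qquad\psi=\xi_1.\end{aligned}\tag{11}$$
This is the normal form of input-affine systems that are observable for every input [13].

By (5), $P_1$ and $P_2$ are invertible. Define the row vectors $J_t=L_1S_1^tP_1^{-1}-L_2S_2^tP_2^{-1}$.

**Assumption 3.** For $j=1,\dots,\nu-1$, the $\nu$ row vectors $H,HF,\dots,HF^{j-1},J_0,\dots,J_{\nu-j-1}$ are linearly independent.

Write $u_i=L_i\omega_i$. Given $g_1,\dots,g_\nu$, define for $i=1,2$
$$p^i_1=M_i,\qquad p^i_{j+1}=Dp^i_j-g_j(p^i_1,\dots,p^i_j)\,u_i,\tag{12}$$
and put $p^i=(p^i_1,\dots,p^i_\nu)$. By (4), the model (11) matches both moments if and only if $p^i_{\nu+1}=f_\nu(p^i)$ for $i=1,2$.

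We compare the two experiments in the space of pairs $(\omega_1,\omega_2)$, where $D$ acts on both variables. Put $\Delta u=u_1-u_2$ and $\Delta p_j=p^1_j-p^2_j$, and define
$$\Gamma_j=\big\{\Delta p_l=0\ (l<j),\quad D^t\Delta p_j=0\ (t\le\nu-j),\quad D^t\Delta u=0\ (t<\nu-j)\big\},$$
$$Y_j=D^{\nu-j+1}\Delta p_j,\qquad U_j=D^{\nu-j}\Delta u.$$
These objects involve only $g_1,\dots,g_{j-1}$.

> **Algorithm 1.** Triangular model from two moments.
>
> **Input:** $M_1$, $M_2$ and the two generators.
>
> 1. Set $p^1_1=M_1$ and $p^2_1=M_2$.
> 2. For $j=1,\dots,\nu$, define $g_j$ by requiring $g_j(p^1_1,\dots,p^1_j)=Y_j/U_j$ on $\Gamma_j$. Then compute $p^1_{j+1}$ and $p^2_{j+1}$ from (12).
> 3. Set $f_\nu=p^1_{\nu+1}\circ(p^1)^{-1}$.
>
> **Return:** $g_1,\dots,g_\nu$ and $f_\nu$.

**Theorem 5.** Suppose Assumptions 1 and 2 hold. If Assumption 3 holds, Algorithm 1 is well defined and returns the only model of the form (11) that matches $M_1$ and $M_2$. If Assumption 3 fails, then the linear system $(A,B,C)$ has more than one matching model of the form (11).

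*Proof.* Throughout we write $m=\nu-j$.

*Step 1: linear parts.* Let $\delta=P_1\omega_1-P_2\omega_2$, so that $D\delta=F\delta+G\Delta u$. Let $\Delta z$ be the difference of the two forms $z$ in (5). It is cyclic for the joint generator because the spectra are disjoint. The entries of $\delta$ span the same space as $\Delta z,\dots,D^{\nu-1}\Delta z$, and $\Delta u=q(D)\Delta z$. Hence
$$\delta,\ \Delta u,\ \dots,\ D^{\nu-1}\Delta u\quad\text{are linear coordinates on }\mathbb R^{2\nu}.\tag{13}$$

Suppose $g_l(0)=HF^{l-1}G$ for $l<j$. Then $p^i_l$ has linear part $HF^{l-1}P_i\omega_i$ for $l\le j$, and $D^t\Delta p_j$ has linear part
$$HF^{j-1+t}\delta+\sum_{l<t}HF^{j+t-2-l}G\,D^l\Delta u.\tag{14}$$
By observability and (13), $\Gamma_j$ is a manifold of dimension $j$, with tangent space
$$T_j=\{\delta=0,\ D^t\Delta u=0\ (t<m)\}$$
at the origin. The form $U_j$ is nonzero on $T_j$. By (14), the linear part of $Y_j$ equals $HF^{j-1}G\,U_j$ on $T_j$.

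In the coordinate $\xi=P_1\omega_1$, the space $T_j$ is the common kernel of $J_0,\dots,J_{m-1}$. Thus the $j$-th condition of Assumption 3 says exactly that $(p^1_1,\dots,p^1_j)$ is a chart of $\Gamma_j$. For $j=\nu$ this holds by observability.

*Step 2: an identity on $\Gamma_j$.* Let $g_j$ be any smooth function. Run both generators for a time $\tau$ from a point of $\Gamma_j$. Then $\Delta u=O(\tau^m)$ and $\Delta p_j=O(\tau^{m+1})$.

For $i=1,2$, the vector $(p^i_1,\dots,p^i_{j-1})$ solves the first $j-1$ equations of (11) with inputs $p^i_j$ and $u_i$. The two initial values agree. Gronwall's inequality gives $\Delta p_l=O(\tau^{m+1})$ for $l<j$. By (12),
$$\Delta p_{j+1}=D\Delta p_j-g_j(p^1_1,\dots,p^1_j)\,\Delta u+O(\tau^{m+1}).$$
Comparing the coefficients of $\tau^m$ gives
$$Y_{j+1}=Y_j-g_j(p^1_1,\dots,p^1_j)\,U_j\qquad\text{on }\Gamma_j.\tag{15}$$
The lower coefficients vanish, so for $j<\nu$
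$$\Gamma_j\subset\Gamma_{j+1}\cap\{U_{j+1}=0\}.\tag{16}$$
If $g_l(0)=HF^{l-1}G$ for $l\le j$, both sides of (16) are manifolds of dimension $j$, so they coincide.

*Step 3: existence.* We show by induction that, before step $j$ of the algorithm, $g_l(0)=HF^{l-1}G$ for $l<j$ and $Y_j$ vanishes on $\Gamma_j\cap\{U_j=0\}$. For $j=1$ this set is the origin, so the claim holds.

Given the claim for $j$, Hadamard's lemma shows that $Y_j/U_j$ extends smoothly to $\Gamma_j$. By Step 1 it defines a smooth function $g_j$ with $g_j(0)=HF^{j-1}G$. By (15), $Y_{j+1}=0$ on $\Gamma_j$. For $j<\nu$, equality in (16) gives the claim for $j+1$.

For $j=\nu$ we obtain $\Delta p_{\nu+1}=0$ on $\Gamma_\nu=\{p^1=p^2\}$. Both $p^1$ and $p^2$ are local diffeomorphisms. Therefore
$$p^2_{\nu+1}\circ(p^2)^{-1}=p^1_{\nu+1}\circ(p^1)^{-1}=f_\nu,$$
and (11) matches both moments. By Step 1 its linearization is (6), written in the coordinates $HF^{j-1}\xi$.

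*Step 4: uniqueness.* Take any matching model (11) and form the above objects with its functions $g_j$. By Section 2.2, its linearization is again (6) in the coordinates $HF^{j-1}\xi$. By (13), the set
$$\Gamma'_j=\{p^1=p^2,\ D^t\Delta u=0\ (t<m)\}$$
is a manifold of dimension $j$.

From a point of $\Gamma'_j$, the two trajectories of the model start at the same state, and their inputs differ by $O(\tau^m)$. Hence $\Delta p_l=O(\tau^{m+1})$ for all $l\le\nu+1$. This shows that $\Gamma'_j\subset\Gamma_j$, so the two manifolds coincide. It also shows that $Y_{j+1}=0$ on them. By (15),
$$g_j(p^1_1,\dots,p^1_j)\,U_j=Y_j\qquad\text{on }\Gamma_j.\tag{17}$$
We have not used Assumption 3 in deriving (17). Under that assumption, (17) determines $g_1,\dots,g_\nu$ in turn, and these determine $f_\nu$.

*Step 5: necessity of Assumption 3.* Let $j$ be the largest index for which it fails, and let the moments be linear. Take $g_l=HF^{l-1}G$ for $l<j$, so that $\Gamma_j=T_j$. The linear map $(p^1_1,\dots,p^1_j):T_j\to\mathbb R^j$ is singular, so some nonzero linear form $\lambda$ vanishes on its image.

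The function $g_j=HF^{j-1}G+\lambda$ satisfies (17) and has the required value at the origin. Step 3 can therefore be continued from $j+1$. It yields a matching model (11) that differs from the linear one. ∎

**Remark 3.** For fixed generators, Assumption 3 holds for generic $b$ and $q$. In controller coordinates, $T_j$ consists of the initial data $(z,\dots,D^{\nu-1}z)$ from which the two generators produce the same derivatives of $z$ up to order $2\nu-j-1$. This space does not depend on $b$ or $q$.

Regard a basis of it as functionals $\ell_1,\dots,\ell_j$ on the polynomials of degree less than $\nu$, through $\ell(s^t)=D^tz$. The $j$-th condition then reads
$$\det\big[\ell_a(s^lb\bmod q)\big]_{1\le a\le j,\ 0\le l<j}\ne0.$$
This determinant is a polynomial in the coefficients of $b$ and $q$. For $b=(s-c)^{\nu-j}$ it is a nonzero multiple of the Wronskian, in $c$, of the linearly independent polynomials $\ell_a((s-c)^{\nu-1})$. It is therefore not identically zero.

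A linear system of order $\nu$ is determined by $2\nu$ values of its transfer function. Theorem 5 gives a nonlinear counterpart.

**Corollary 6.** Suppose system (1) has order $\nu$, has a controllable linearization, and takes the form (11) in some local coordinates. Under Assumptions 1 and 3, its two moments determine it up to a local change of coordinates, and Algorithm 1 recovers it.

*Proof.* The linearization is minimal, so $\Pi$ and $\Upsilon$ are invertible and $F=\Pi^{-1}A\Pi$. Thus Assumption 2 holds. The system matches its own moments, and Theorem 5 applies. ∎

### 3.2 Computation from Estimated Moments

In practice one estimates finitely many coefficients of each moment, for instance by regression on steady-state samples as in [4]. The next result shows that truncation and small estimation errors have a controlled effect on the coefficients of the model.

**Corollary 7.** Suppose Assumptions 1–3 hold and let $d\ge2$. The Taylor polynomial of degree $d$ in $(\xi,u)$ of the right-hand side of the matching model (11) depends only on the Taylor polynomials of degree $d$ of $M_1$ and $M_2$, and depends on them continuously. Given (6), it is found by solving one square nonsingular linear system for each degree $2,\dots,d$.

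*Proof.* Let $\vartheta_l$ collect the terms of degree $l$ in $f_\nu$ and of degree $l-1$ in $g_1,\dots,g_\nu$. Its dimension is
$$\binom{\nu+l-1}{l}+\sum_{j=1}^{\nu}\binom{j+l-2}{l-1}=2\binom{\nu+l-1}{l}.$$
This is the number of coefficients of degree $l$ in two moments.

The operator $D-F$ is invertible on homogeneous polynomial maps, because $D$ has imaginary spectrum there. Expanding (4) therefore shows that the terms of degree $l$ of the model's two moments are $\Lambda_l\vartheta_l$ plus a polynomial in $\vartheta_2,\dots,\vartheta_{l-1}$. The square matrix $\Lambda_l$ and this polynomial depend continuously on the linearization.

Suppose $\Lambda_2,\dots,\Lambda_{l-1}$ are invertible. Then the terms of the moments of degree less than $l$ fix $\vartheta_2,\dots,\vartheta_{l-1}$. The proof of Theorem 5 allows arbitrary terms of degree $l$ in $M_1$ and $M_2$, so $\Lambda_l$ is onto and hence invertible. Continuity follows because Assumptions 2 and 3 are open conditions on the linear parts of the moments. ∎

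## 4 Example

Consider the system
$$\begin{aligned}\dot x_1&=x_2,&\dot x_2&=-x_1-x_2+u,\\ \dot x_3&=x_4,&\dot x_4&=-4x_3-x_4+u-x_2,\end{aligned}\qquad y=x_1+\tfrac19x_4^2.$$
We use two generators, each with state $(z,\dot z)$:
$$\ddot z=-z,\quad u=\dot z\qquad\text{and}\qquad\ddot z=-4z,\quad u=\dot z-3z.$$
The steady states are $x=(z,\dot z,0,0)$ and $x=(z,\dot z,\tfrac34\dot z,-3z)$. Hence $M_1=z$ and $M_2=z+z^2$. The response is undistorted at frequency $1$, and has an offset and a second harmonic at frequency $2$.

Since $W(s)=1/(s^2+s+1)$, Assumption 2 holds with $\nu=2$. By Corollary 4 the least order is two. One model of this order is
$$\dot\xi_1=\frac{\xi_2-\frac23\xi_2(u-\xi_2)}{1+2\xi_1},\qquad\dot\xi_2=-\xi_1-\xi_1^2+\Big(1-\frac{\xi_1}{3}\Big)(u-\xi_2),\qquad\psi=\xi_1+\xi_1^2.$$
For the first generator, (4) is solved by $\xi_1+\xi_1^2=z$, $\xi_2=\dot z$. For the second it is solved by $\xi=(z,\dot z)$. The linearization has transfer function $W$, so the model is locally exponentially stable.

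This system has no matching model of the form (11). The curve $\Gamma_1$ consists of the points at which both generators have $z=0$ and the same velocity $\dot z=c$. On it $M_1=0$, $Y_1=-2c^2$ and $U_1=3c$. Equation (17) would require $g_1(0)=-2c/3$ for all small $c\ne0$, which is impossible. Thus Assumption 3 fails here, and Theorem 3 covers cases that Theorem 5 does not.

If the output is changed to $y=x_2+\frac19x_4^2$, the curve $\Gamma_1$ stays the same. Now $M_1=c$ and $Y_1=3c-2c^2$ on it. Assumption 3 holds, and the first step of Algorithm 1 gives $g_1(\xi_1)=1-\frac23\xi_1$.

## Conclusions

Under Assumptions 1 and 2, the linear two-sided model extends, with no additional state, to a model that matches the nonlinear moments at two generators of order $\nu$. The same is true for any division of the $2\nu$ interpolation points among generators of order at most $\nu$. Under the generic Assumption 3, two moments determine exactly one model in triangular form. The results are local in amplitude and concern one input and one output. Stability is inherited from the linear interpolant and is not enforced by the construction.
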